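\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,epigraph,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xl}{\widehat x^{\mathrm{LSA}}_{n+1}}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Why Does Linear Attention Trail Linear Forecasting?\\ A Short Proof by Comparing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
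Zhou, Wang, Goel and Zhang showed that one layer of Linear Self-Attention (LSA) forecasts a stable AR($p$) process strictly worse than the best linear predictor, at every context length $n$. They bound the excess risk from below through a Schur complement $\Delta_n$, and their main theorem states that $\Delta_n\succ0$. We give a short proof: the LSA forecast is a cubic form in the data, the optimal forecast is a linear form, and a nonzero linear form is not a cubic form. We obtain (1) the main theorem for all $n\ge p$, with no moment computation; (2) the bounds $\frac{2}{n+4}\Gamma_p\preceq\Delta_n\preceq\frac{2}{n-p+2}\Gamma_p$, where $\Gamma_p$ is the autocovariance matrix, which give their $1/n$ rate and identify its coefficient as $2\Gamma_p$; and (3) extensions to any depth and to non-Gaussian linear processes.

\epigraph{``Simplify, simplify.''}{\textit{--- Henry David Thoreau}}
\end{abstract}

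\section{Introduction}

Linear models are hard baselines for Transformers to beat in time series forecasting (TSF) \cite{zeng}. Zhou, Wang, Goel and Zhang \cite{zwgz} studied this phenomenon for Linear Self-Attention (LSA) on autoregressive data. Their core result \cite[Theorem 3.4]{zwgz} is that every one-layer LSA model has excess risk at least $\rho^\top\Delta_n\rho$, where $\rho$ is the vector of AR coefficients and $\Delta_n$ is positive definite. A companion result \cite[Theorem 3.5]{zwgz} states that $\Delta_n=B_p/n+o(1/n)$, with $B_p$ generically positive definite.

Their proofs follow the dependence between overlapping windows of the series. For strictness they eliminate innovations one at a time from a table of Gram entries, and then lift the conclusion to a Kronecker product. For the rate they expand fourth and sixth moments over all pairings and invert a nearly singular block matrix.

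We show that this dependence can be ignored. Both lower bounds hold for \emph{all} cubic forms in the data. That larger class is unchanged by linear changes of variables, so the autoregressive structure drops out.

The paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We prove the strict gap by comparing the degrees of two polynomials (Theorem~\ref{thm:gap}). The whole proof is Appendix~\ref{app:strict}.
\item We derive the $1/n$ rate and its exact coefficient from the recursion $\E\xi^{k+2}=(k+1)\E\xi^k$ for a standard normal $\xi$ (Theorem~\ref{thm:rate}). No genericity assumption is needed.
\item We extend strictness to any depth, and both strictness and the rate to linear stationary processes (Section~\ref{sec:ext}).
\end{itemize}

\subsection{Related Work}

\paragraph{Lower Bounds for Linear Attention.}
The model, the matrix $\Delta_n$ and the theorem reproved here are from \cite{zwgz}, whose proof is the only earlier one we know. The closest result in another setting is due to Zhang, Wu and Bartlett \cite{zwb}. For regression with $n$ independent examples and a nonzero prior mean, they show that LSA has an approximation error of order $1/n$ that a linear MLP removes. Other work on dependent prompts treats random linear dynamical systems \cite{cole,vzs} and correlated regression examples \cite{letey}. There the task changes between prompts, whereas here the process is fixed.

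\paragraph{Origins of the Ingredients.}
The closed form of the readout is standard \cite{ahn}. Its cubic nature is recorded in \cite[Lemma 3.1]{zwgz} and underlies the algebraic study of attention \cite{hmk,adm}. Our contribution is to show that this property alone gives the gap, with the sharp leading constant. The moment identity we use is a case of Gaussian integration by parts. Our upper bound borrows the classical variance estimator that divides a sum of $m$ squares by $m+2$ \cite{goodman}. The non-Gaussian extension uses Bartlett's formula \cite{bd} and the familiar device of resampling innovations \cite{wu}.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $n\ge p\ge1$, $m:=n-p$, and $x_{i:j}:=(x_i,\dots,x_j)^\top$. A \emph{form} is a homogeneous polynomial, possibly zero. The vector $\vech G$ lists the lower triangle of a symmetric matrix $G$. We use $\otimes$ for the Kronecker product, $S^+$ for the Moore--Penrose inverse, and $\preceq$ for the semidefinite order.

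\subsection{Time Series}

\begin{definition}[Stable AR($p$) Process]
Suppose that $\chi(z):=1-\sum_{j=1}^p\rho_jz^j$ has no zero in $|z|\le1$. The associated process is the stationary solution of
\[
x_t=\sum_{j=1}^p\rho_jx_{t-j}+\eps_t,\qquad \eps_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\quad\sigma>0.
\]
\end{definition}

Each $\eps_t$ is independent of $(x_s)_{s<t}$. Given $(x_s)_{s\le0}$, the vector $x_{1:n}$ is an invertible affine image of $\eps_{1:n}$, so it has a positive density on $\R^n$. Put
\[
\bx:=x_{m+1:n},\qquad \Gamma_p:=\E[\bx\bx^\top],\qquad \rho:=(\rho_p,\dots,\rho_1)^\top,
\]
so that $x_{n+1}=\rho^\top\bx+\eps_{n+1}$.

\subsection{In-Context Forecasting with LSA}

\begin{definition}[Hankel Input and LSA Forecast]
Let $x^{(t)}:=x_{t:t+p}$. The input $H_n\in\R^{(p+1)\times(m+1)}$ has columns $x^{(1)},\dots,x^{(m)}$ and $(\bx^\top,0)^\top$. A layer with weights $P,Q\in\R^{(p+1)\times(p+1)}$ is the map
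\[
H\mapsto H+\tfrac1nPHMH^\top QH,\qquad M:=\diag(I_m,0).
\]
The forecast of one or several such layers is the bottom right entry of their output on $H_n$.
\end{definition}

Any other normalizing factor can be absorbed into $P$. Let $b^\top$ be the last row of $P$, and let $A$ consist of the first $p$ columns of $Q$. Since the bottom right entry of $H_n$ is zero, the one-layer forecast is
\begin{equation}\label{eq:readout}
\xl=b^\top GA\bx,\qquad G:=\frac1nH_nMH_n^\top=\frac1n\sum_{t=1}^mx^{(t)}x^{(t)\top}.
\end{equation}

\section{Main Results}

Section~\ref{sec:feat} interprets $\Delta_n$ as a squared distance. Section~\ref{sec:core} gives the strict gap and its size, and Section~\ref{sec:ext} gives the extensions. Complete proofs are in Appendices~\ref{app:gap} and~\ref{app:lin}.

\subsection{Feature-Space View}\label{sec:feat}

Following \cite{zwgz}, define
\[
Z:=(\vech G)\otimes\bx,\qquad \tilde S:=\E[ZZ^\top],\qquad \tilde r:=\E[Z\bx^\top],\qquad
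\Delta_n:=\Gamma_p-\tilde r^\top\tilde S^{+}\tilde r .
\]
The definition in \cite{zwgz} has $\tilde S^{-1}$ in place of $\tilde S^+$. The two agree whenever the inverse exists, which includes all $n\ge2p+1$ (Appendix~\ref{app:inv}). The pseudoinverse is needed to cover every $n\ge p$; for example, $Z=0$ when $n=p$.

\begin{lemma}[The gap is a distance to cubic forms]\label{lem:dist}
Assume only that $x_{1:n}$ has finite sixth moments. Every one-layer forecast equals $\eta^\top Z$ for some $\eta$, and every $\eta^\top Z$ is a cubic form in $x_{1:n}$. For each $v\in\R^p$,
\begin{equation}\label{eq:dist}
v^\top\Delta_nv=\min_\eta\ \E\big[(v^\top\bx-\eta^\top Z)^2\big],
\end{equation}
and the minimum is attained.
\end{lemma}

\subsection{The Strict Gap and Its Size (Core Result)}\label{sec:core}

\begin{theorem}[Strict finite-sample gap; Theorem 3.4 of \cite{zwgz}]\label{thm:gap}
For every stable AR($p$) process and every $n\ge p$, we have $\Delta_n\succ0$ and
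\[
\inf_{A,b}\ \E\big[(\xl-x_{n+1})^2\big]\ \ge\ \min_w\ \E\big[(w^\top\bx-x_{n+1})^2\big]+\rho^\top\Delta_n\rho .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The inequality is \eqref{eq:dist} with $v=\rho$. If $v^\top\Delta_nv=0$, then the linear form $v^\top\bx$ equals a cubic form, which forces $v=0$. See Appendix~\ref{app:strict}.
\end{proof}

\paragraph{The size of the gap.}
Write $\mathcal E_n:=\inf_{A,b}\E[(\xl-x_{n+1})^2]-\sigma^2$ for the optimal excess risk.

\begin{theorem}[Sharp $1/n$ rate]\label{thm:rate}
For every stable AR($p$) process and every $n\ge p$,
\[
\frac{2}{n+4}\,\Gamma_p\ \preceq\ \Delta_n\ \preceq\ \frac{2}{n-p+2}\,\Gamma_p,
\qquad
\frac{2\rho^\top\Gamma_p\rho}{n+4}\ \le\ \mathcal E_n\ \le\ \frac{2\rho^\top\Gamma_p\rho}{n-p+2}.
\]
In particular, $\Delta_n=B_p/n+O(n^{-2})$ with $B_p=2\Gamma_p\succ0$. If $\|\rho\|_2\ge r>0$, then $\mathcal E_n\ge c_r/n$ with $c_r:=2\sigma^2r^2/(5\cdot4^p)$.
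\end{theorem}

\noindent\textbf{What this adds.}
This contains \cite[Theorem 3.5]{zwgz}. It also shows that $B_p$ is always positive definite, and that actual LSA weights attain the lower bound to first order.

\begin{proof}[Proof Sketch]
Change variables so that the data become $\xi\sim\mathcal N(0,I_n)$. The cubic form nearest to a linear form $\ell$ is $\|\xi\|^2\ell/(n+4)$, which gives the lower bound. LSA can compute almost the same form, omitting only $p$ of the $n$ squares in $\|\xi\|^2$. See Appendix~\ref{app:rate}.
\end{proof}

\begin{tcolorbox}[colback=black!4,colframe=blue!20,coltitle=black,fonttitle=\bfseries,title={Takeaway: The Gap Is a Mismatch of Degrees}]
To imitate a linear forecast, LSA must use a quadratic statistic in place of the constant $1$. With $n$ Gaussian observations, this costs a relative squared error of about $2/n$.
\end{tcolorbox}

\subsection{More Layers and Other Processes}\label{sec:ext}

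\paragraph{Depth.}
The proof of strictness for several layers is omitted in \cite[Appendix F.4]{zwgz}. Comparing degrees settles it (Appendix~\ref{app:depth}).

\begin{proposition}[Strict gap at every depth]\label{prop:depth}
Fix a stable AR($p$) process with $\rho\ne0$, a length $n\ge p$ and a depth $L$. The infimum of the risk over all $L$-layer LSA models exceeds $\sigma^2$.
\end{proposition}

\paragraph{Beyond Gaussianity.}
For a general process, Lemma~\ref{lem:dist} still gives $\E[(\xl-w^\top\bx)^2]\ge w^\top\Delta_nw$ for every linear forecast $w^\top\bx$. The next result, proved in Appendix~\ref{app:lin}, treats the setting of \cite[Appendix H]{zwgz} without assuming symmetric noise.

\begin{theorem}[Linear stationary processes]\label{thm:lin}
Let $x_t=\sum_{k\ge0}\psi_k\eps_{t-k}$, where $\psi_0\ne0$, $\sum_k|\psi_k|<\infty$, and the $\eps_t$ are i.i.d.\ and centered with finite sixth moment.
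\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the support of $\eps_0$ has at least four points, then $\Delta_n\succ0$ for all $n\ge p$.
\item If it has at least three points, then $n\Delta_n\to\lambda\Gamma_p$ for the scalar $\lambda>0$ given in \eqref{eq:lambda}.
\end{enumerate}
\end{theorem}

\begin{remark}
Three points do not suffice in (i), even for symmetric noise. If the $x_t$ are i.i.d.\ uniform on $\{-1,0,1\}$, $p=1$ and $n=2$, then $2G_{22}x_2=x_2^3=x_2$, so $\Delta_2=0$. Non-Gaussian strictness for every $n$ therefore needs a hypothesis beyond those of \cite[Appendix H]{zwgz}.
\end{remark}

\section{Discussion}

\paragraph{Comparison with the Earlier Proof.}
The new argument also avoids two steps of \cite{zwgz} that need repair. First, Appendix F.2 there uses $\Cov(g\mid\bx)=\Cov(g)-\Cov(g,\bx)\Gamma_p^{-1}\Cov(\bx,g)$ with $g=\vech G$. This formula holds for jointly Gaussian vectors, but $g$ is quadratic in the data. For $p=1$ and $n=2$, it assigns positive conditional variance to $G_{22}=x_2^2/2$, which is a function of $\bx$.

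Second, Appendix F.3 there inverts the $1/n$ coefficient of $\tilde S$ on the orthogonal complement of $\vech(\E G)\otimes\R^p$. That block is singular, because $G_{11}-G_{22}=(x_1^2-x_{m+1}^2)/n$ has mean zero and contributes only $O(n^{-2})$. Theorems~\ref{thm:gap} and~\ref{thm:rate} confirm both conclusions without these steps.

\paragraph{Architectural Consequences.}
A sum of heads is still a cubic form, so any number of heads in one layer has excess risk at least $2\rho^\top\Gamma_p\rho/(n+4)$. A trainable linear path from $\bx$ to the output supplies the missing degree and removes the gap, as the MLP does in \cite{zwb}.

\section{Conclusion}

The finite-sample gap between LSA and linear forecasting is the distance from a linear form to a space of cubic forms. It is positive because the degrees differ, and one explicit projection bounds it sharply to first order. The argument relies on homogeneity and does not address Softmax attention or normalization layers.

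\begin{thebibliography}{99}
\bibitem{ahn} K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. \emph{NeurIPS}, 2023.
\bibitem{adm} Y. Alexandr, H. Duan and G. Mont\'ufar. Algebraic invariants of lightning self-attention. arXiv:2604.15632, 2026.
\bibitem{bd} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}, 2nd ed. Springer, 1991.
\bibitem{burk} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1:19--42, 1973.
\bibitem{cole} F. Cole, Y. Zhao, Y. Lu and T. Zhang. In-context learning of linear dynamical systems with Transformers: approximation bounds and depth-separation. arXiv:2502.08136, 2025.
\bibitem{goodman} L. A. Goodman. A simple method for improving some estimators. \emph{Ann. Math. Statist.} 24:114--117, 1953.
\bibitem{hmk} N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. arXiv:2408.17221, 2024.
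\bibitem{letey} M. Letey, Y. M. Lu, C. Pehlevan and J. Zavatone-Veth. Sequential correlations change in-context learning: effective context length and architectural mismatch. arXiv:2607.03660, 2026.
\bibitem{vzs} M.-L. Vladarean, X. Zhang and S. Sra. On learning linear dynamical systems in context with attention layers. \emph{ICLR}, 2026.
\bibitem{wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102:14150--14154, 2005.
\bibitem{zeng} A. Zeng, M. Chen, L. Zhang and Q. Xu. Are Transformers effective for time series forecasting? \emph{AAAI}, 2023.
\bibitem{zwb} R. Zhang, J. Wu and P. L. Bartlett. In-context learning of a linear Transformer block: benefits of the MLP component and one-step GD initialization. arXiv:2402.14951, 2024.
\bibitem{zwgz} Y. Zhou, Y. Wang, S. Goel and A. R. Zhang. Why do Transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.
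\end{thebibliography}

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:strict} proves the main theorem and uses nothing that follows it. Appendix~\ref{app:rate} proves the rate. Appendices~\ref{app:depth}, \ref{app:inv} and~\ref{app:lin} treat depth, the invertibility of $\tilde S$, and non-Gaussian processes.

\section{The Gap between LSA and Linear Forecasting}\label{app:gap}

\subsection{Strictness}\label{app:strict}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
The coordinates of $Z$ are the cubic forms $G_{ij}x_{m+k}$, and \eqref{eq:readout} is a linear combination of them. The $L^2$ projection of $v^\top\bx$ onto their span is $\eta^\top Z$, where $\eta$ solves the normal equations $\tilde S\eta=\tilde rv$. Its squared norm is $\eta^\top\tilde S\eta=\eta^\top\tilde S\tilde S^+\tilde S\eta=v^\top\tilde r^\top\tilde S^+\tilde rv$. Pythagoras' theorem gives \eqref{eq:dist}.
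\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $\eps_{n+1}$ is centered and independent of $x_{1:n}$, every square-integrable $f=f(x_{1:n})$ satisfies
\begin{equation}\label{eq:risk}
\E[(f-x_{n+1})^2]=\sigma^2+\E[(f-\rho^\top\bx)^2].
\end{equation}
So the best linear risk is $\sigma^2$, and by Lemma~\ref{lem:dist} every LSA risk is at least $\sigma^2+\rho^\top\Delta_n\rho$.

By \eqref{eq:dist}, $\Delta_n\succeq0$. If $v^\top\Delta_nv=0$, then $v^\top\bx-\eta^\top Z=0$ almost surely for some $\eta$. Because $x_{1:n}$ has a positive density, this polynomial vanishes on all of $\R^n$. Its part of degree one is $v^\top\bx$, so $v=0$.
\end{proof}

\subsection{Order of the gap}\label{app:rate}

\paragraph{Setup.}
Put $\xi_{1:p}:=\Gamma_p^{-1/2}x_{1:p}$ and $\xi_t:=\eps_t/\sigma$ for $p<t\le n$. Then $\xi\sim\mathcal N(0,I_n)$ is an invertible linear function of $x_{1:n}$, so forms in $x_{1:n}$ are forms of the same degree in $\xi$. If a polynomial $g(\xi)$ is homogeneous of degree $d$ in the variables $(\xi_i)_{i\in I}$, then
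\begin{equation}\label{eq:euler}
\E\Big[g\sum_{i\in I}\xi_i^2\Big]=(|I|+d)\,\E g .
\end{equation}
Indeed, for a monomial $g=\prod_j\xi_j^{\alpha_j}$, the recursion $\E\xi_i^{k+2}=(k+1)\E\xi_i^k$ gives $\E[g\xi_i^2]=(\alpha_i+1)\E g$. Now sum over $i\in I$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $v\in\R^p$ and let $\ell:=v^\top\bx$, so that $\E\ell^2=v^\top\Gamma_pv$.

\medskip\noindent\textbf{Step 1: lower bound.}
Let $f^*:=\|\xi\|^2\ell/(n+4)$, a cubic form. For any cubic form $f$, identity \eqref{eq:euler} with $g=\ell f$ gives $\E[f^*f]=\E[\ell f]$. Hence $f^*$ is the projection of $\ell$ onto the space of all cubic forms. By Lemma~\ref{lem:dist}, and \eqref{eq:euler} with $g=\ell^2$,
\[
v^\top\Delta_nv\ \ge\ \E[(\ell-f^*)^2]=\E\ell^2-\E[f^*\ell]=\Big(1-\frac{n+2}{n+4}\Big)\E\ell^2=\frac{2\,\E\ell^2}{n+4}.
\]

\noindent\textbf{Step 2: upper bound.}
Take $b:=(-\rho^\top,1)^\top$ and $A:=\frac{n}{(m+2)\sigma^2}\,bv^\top$. Since $b^\top x^{(t)}=\eps_{t+p}$, the forecast \eqref{eq:readout} equals $R\ell/(m+2)$, where $R:=\sum_{t=p+1}^n\xi_t^2$. Let $g$ be a monomial of $\ell^2$, of degree $d$ in $\xi_{p+1:n}$. Applying \eqref{eq:euler} to $g$ and to $Rg$ gives
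\[
\E\Big[\Big(1-\frac R{m+2}\Big)^2g\Big]=\Big(1-\frac{2(m+d)}{m+2}+\frac{(m+d)(m+d+2)}{(m+2)^2}\Big)\E g .
\]
The factor on the right is $2/(m+2)$ for both $d=0$ and $d=2$, while $\E g=0$ for $d=1$. Summing over monomials,
\[
v^\top\Delta_nv\ \le\ \E[(\ell-b^\top GA\bx)^2]=\frac{2\,\E\ell^2}{m+2}.
\]

\noindent\textbf{Step 3: the excess risk.}
Taking $v=\rho$ in both steps and using \eqref{eq:risk} gives the bounds on $\mathcal E_n$. For the uniform constant, note that $\chi$ is a product of at most $p$ factors $1-\mu z$ with $|\mu|<1$, so $|\chi|\le2^p$ on the unit circle. The spectral density of the process then gives
\[
v^\top\Gamma_pv=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_kv_ke^{ik\omega}|^2}{|\chi(e^{i\omega})|^2}\,d\omega\ \ge\ 4^{-p}\sigma^2\|v\|_2^2 .
\]
Since $n+4\le5n$, we get $\mathcal E_n\ge c_r/n$.
\end{proof}

\subsection{Stacked layers}\label{app:depth}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
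Let $\mathcal P$ be the span of the monomials in $x_{1:n}$ of degrees $3$ through $3^L$. By induction on the layers, the output is $H_n$ plus a matrix with entries in $\mathcal P$. The bottom right entry of $H_n$ is zero, so the forecast lies in $\mathcal P$. This space is finite-dimensional, hence closed in $L^2$. It does not contain $\rho^\top\bx$, by the degree comparison in Appendix~\ref{app:strict}. Now apply \eqref{eq:risk}.
\end{proof}

\subsection{When the pseudoinverse is an inverse}\label{app:inv}

\begin{proposition}
For a stable AR($p$) process and $n\ge2p+1$, we have $\tilde S\succ0$.
\end{proposition}

\begin{proof}
If $\eta^\top\tilde S\eta=0$, then $\sum_{k=1}^px_{m+k}q_k$ is the zero polynomial, where $q_k:=n\sum_{i\le j}\eta_{ijk}G_{ij}$. Let $i\le j\le p+1$. Since $p+1\le m$, the coefficient of $x_ix_jx_{m+k}$ in this polynomial is the coefficient of $x_ix_j$ in $q_k$, which is $\sum_{s=0}^{i-1}\eta_{i-s,j-s,k}$. All these sums vanish, so $\eta=0$ by induction on $i$.
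\end{proof}

\section{Beyond Gaussianity: Linear Stationary Processes}\label{app:lin}

\paragraph{Goal.}
We prove Theorem~\ref{thm:lin}, under its assumptions. Here $\|\cdot\|_q$ denotes the $L^q$ norm. The following lemma takes the place of the density.

\begin{lemma}\label{lem:grid}
Suppose that the support of $\eps_0$ has more than $d$ points. If a polynomial $F$ of degree at most $d$ satisfies $F(x_{1:k})=0$ almost surely, then $F=0$.
\end{lemma}

\begin{proof}
Write $x_{1:k}=T\eps_{1:k}+h$, where $T$ is triangular with diagonal $\psi_0$, and $h$ is independent of $\eps_{1:k}$. For some fixed value of $h$, the polynomial $e\mapsto F(Te+h)$ vanishes almost surely at $\eps_{1:k}$. By continuity it vanishes on the $k$-fold product of the support. Its degree in each variable is at most $d$, so it is zero. Since $T$ is invertible, $F=0$.
\end{proof}

Part (i) now follows as in Appendix~\ref{app:strict}, with $d=3$. The case $d=1$ gives $\Gamma_p\succ0$.

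\paragraph{Setup for part (ii).}
Put $\gamma_h:=\E[x_0x_h]$, $\gamma:=(\gamma_0,\dots,\gamma_p)^\top$ and
\[
\zeta:=\Big(m^{-1/2}\sum_{t=1}^m(x_tx_{t+h}-\gamma_h)\Big)_{h=0}^p .
\]
Let $\kappa:=\E\eps_0^4/(\E\eps_0^2)^2$. Three support points make $\eps_0^2$ nonconstant, so $\kappa>1$. We use two classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Burkholder's inequality} \cite{burk}: martingale differences satisfy $\|\sum_{t=1}^mD_t\|_3\le C\sqrt m\max_t\|D_t\|_3$, with $C$ an absolute constant.
\item \emph{Bartlett's formula} \cite[Proposition 7.3.1]{bd}: for a linear process with summable coefficients and centered i.i.d.\ noise of finite fourth moment, $\Cov(\zeta)\to V$, where
\[
V_{hk}=(\kappa-3)\gamma_h\gamma_k+\sum_{j\in\mathbb Z}(\gamma_j\gamma_{j-h+k}+\gamma_{j+k}\gamma_{j-h}).
\]
\end{itemize}
For $c\ne0$, let $u(\omega):=(\sum_{h=0}^pc_h\cos h\omega)(\sum_{j\in\mathbb Z}\gamma_j\cos j\omega)$. This is a nonzero continuous function, since the first factor has finitely many zeros in $[-\pi,\pi]$. Writing $\langle\cdot\rangle$ for the average over that interval, Parseval's identity gives
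\[
c^\top Vc=(\kappa-3)\langle u\rangle^2+2\langle u^2\rangle\ \ge\ \min(2,\kappa-1)\langle u^2\rangle>0 .
\]
Thus $V\succ0$, and we may define
\begin{equation}\label{eq:lambda}
\lambda:=\big(\gamma^\top V^{-1}\gamma\big)^{-1}>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(ii)]
\textbf{Step 1: a change of basis.}
Let $\by:=x_{1:p}$ and $\beta:=\vech(\by\by^\top-\bx\bx^\top)$. The first column of $G$ is $\frac mn(\gamma+\zeta/\sqrt m)$, and $n(G_{ij}-G_{i+1,j+1})=(\by\by^\top-\bx\bx^\top)_{ij}$ for $i,j\le p$. So the entries of $G$ have the same span as those of $\gamma+\zeta/\sqrt m$ and $\beta$. Hence \eqref{eq:dist} becomes a minimum over matrices $U,W$:
\begin{equation}\label{eq:basis}
v^\top\Delta_nv=\min_{U,W}\ \E\Big[\big(\bx^\top(a+W\beta+U\zeta/\sqrt m)\big)^2\Big],\qquad a:=U\gamma-v .
\end{equation}
The expectation is the quadratic form of $K_n:=\E[YY^\top]$ at $(a,W,U/\sqrt m)$, where $Y$ stacks $\bx$, $\beta\otimes\bx$ and $\zeta\otimes\bx$.

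\medskip\noindent\textbf{Step 2: the limit of $K_n$.}
We have $\zeta_h=\sum_{j,k}\psi_j\psi_k\,m^{-1/2}\sum_{t=1}^m(\eps_{t-j}\eps_{t+h-k}-\E[\eps_{t-j}\eps_{t+h-k}])$. Each inner sum is a sum of martingale differences, so $\|\zeta\|_3=O(1)$ by Burkholder's inequality.

Let $s:=\lfloor n^{1/4}\rfloor$, $J_1:=\{-s,\dots,p\}$ and $J_2:=\{m-s,\dots,n\}$. These sets are disjoint for large $n$. Form $\by'$ and $\bx'$ from $\by$ and $\bx$ by keeping only the innovations indexed by $J_1$ and $J_2$, respectively. Then $\|\by-\by'\|_6+\|\bx-\bx'\|_6\to0$.

Next, replace the innovations indexed by $J_1\cup J_2$ with independent copies. This gives a process $x_t^*$ with statistic $\zeta'$, which has the law of $\zeta$. Summability of $\psi$ gives $\sum_t\|x_t-x_t^*\|_6=O(s)$, so $\|\zeta-\zeta'\|_3=O(s/\sqrt m)\to0$ by H\"older's inequality.

By H\"older's inequality again, substituting $(\by',\bx',\zeta')$ for $(\by,\bx,\zeta)$ changes $Y$ by $o(1)$ in $L^2$. The three new vectors are independent and $\E\zeta'=0$. Therefore
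\[
K_n\to\diag(K,\ V\otimes\Gamma_p),
\]
where $K$ is the second-moment matrix of $(\bx,\beta\otimes\bx)$ when $\by$ is an independent copy of $\bx$.

To see that $K\succ0$, suppose that $\bx^\top(a+W\beta)=0$ almost surely in this independent model. Fix $\bx$ and apply Lemma~\ref{lem:grid} to $\by$ with $d=2$. This gives $\bx^\top W=0$ almost surely. Since $\Gamma_p\succ0$, we get $W=0$ and then $a=0$.

\medskip\noindent\textbf{Step 3: the limiting minimum.}
The limit of $K_n$ is positive definite, so using it in \eqref{eq:basis} changes the minimum by a factor $1+o(1)$. Its second block contributes $\tr(\Gamma_pUVU^\top)/m$. Subject to $U\gamma=v+a$, the least value of this trace is $\lambda(v+a)^\top\Gamma_p(v+a)$, by Cauchy--Schwarz on each row of $\Gamma_p^{1/2}U$. Writing $K[a,W]$ for the quadratic form of $K$, we obtain
\[
m\,v^\top\Delta_nv=(1+o(1))\min_{a,W}\big\{mK[a,W]+\lambda(v+a)^\top\Gamma_p(v+a)\big\}.
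\]
The choice $a=0$, $W=0$ has value $\lambda v^\top\Gamma_pv$. Since $K\succ0$, every minimizer then has $a=O(m^{-1/2})$, and the minimum tends to $\lambda v^\top\Gamma_pv$. This holds for every $v$, and $m/n\to1$, so $n\Delta_n\to\lambda\Gamma_p$.
\end{proof}

\end{document}
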